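# Minimum-Dimension Formulations for Convex Hulls of Split Disjunctions on the Positive Semidefinite Cone and Products of Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many auxiliary variables are needed to describe the convex hull of a split disjunction on the positive semidefinite cone with linear matrix inequalities of arbitrary number and size. Suppose the split cuts off the origin and its normal matrix has $p$ positive and $q$ negative eigenvalues, where $p\ge q\ge1$. We prove that the minimum is exactly $q(p+1)$ if $p>q\ge2$, exactly $q(q+1)-2$ if $p=q$, and exactly one if $p>q=1$. It is attained by explicit formulations of polynomial size. For the inequality of Yıldız and Kılınç-Karzan associated with a general two-term disjunction, we show that $\Theta(pq)$ variables are necessary and sufficient, provided that $q\ge3$, the right-hand side is nonzero, and the inequality is neither redundant nor infeasible. We also find the exact minimum for splits which cut off the origin of a direct product of second-order cones and nonnegative rays.

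## 1 Introduction

Let $\mathbb S^n_+$ be the cone of real positive semidefinite $n\times n$ matrices, and consider a disjunction $\langle D_1,X\rangle\ge\mu_0\ \vee\ \langle D_2,X\rangle\ge\mu_0$ on this cone. Put $R:=D_2-D_1$. Yıldız and Kılınç-Karzan [16] showed that every point satisfying the disjunction lies in the convex set

$$\mathbb H:=\big\{X\in\mathbb S^n_+:\ \|\lambda(X^{1/2}RX^{1/2})\|_1\ge2\mu_0-\langle D_1+D_2,X\rangle\big\},\tag{1}$$

where $\lambda(\cdot)$ is the vector of eigenvalues. In several important cases $\mathbb H$ is the closed convex hull of the disjunction. Before a conic solver can use (1), it must be rewritten with linear matrix inequalities (LMIs), usually at the price of new variables. Our aim is to determine how many new variables are unavoidable.

Avoiding such variables is a main reason to look for closed-form disjunctive inequalities. The classical construction of Balas [2] duplicates the variables, which here costs about $\binom{m+1}2$ new ones, where $m=\operatorname{rank}R$. On a single second-order cone, the analogue of (1) needs at most one auxiliary variable, and it needs none for a split [10]. The same holds on $\mathbb S^n_+$ for *elementary* disjunctions, where $R$ has one positive and one negative eigenvalue [16, Theorem 4.12]. On a product of second-order cones, one variable per factor is enough [16, Corollary 3.4]. For non-elementary disjunctions, [16] proposes conic relaxations. These results leave open whether a bounded number of variables always gives an exact description once large LMIs are allowed.

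The closest lower bound we know is due to Conforti, Di Summa, and Faenza [4]. They proved that formulations of polynomial size for the convex hull of two polytopes can require linearly many additional variables. The restriction on size is essential there, because a polytope always has a description in its own space. For semidefinite lifts, the available lower bounds mostly concern the total size of the matrices [6], the size of the largest block [1, 5], or the existence of a lift [13]. A non-exposed face shows that at least one auxiliary variable is needed [12]. Sinn and Sturmfels [15] relate the number of auxiliary variables to the boundary of a projected spectrahedron with generic data. We are not aware of an earlier lower bound for disjunctive conic sets which grows with the dimension and holds for LMIs of every size.

Suppose $R$ has $p$ positive and $q$ negative eigenvalues, with $p\ge q\ge1$. Our main result, Theorem 5.1, states that the convex hull of a split disjunction which cuts off the origin needs exactly

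$$\alpha(p,q):=\begin{cases}q(p+1)&\text{if }p>q\ge2,\\ q(q+1)-2&\text{if }p=q,\\ 1&\text{if }p>q=1\end{cases}\tag{2}$$

auxiliary variables. Among such splits, therefore, only the elementary ones have an LMI description in the original space. With one negative eigenvalue, one variable is enough for every $p$. With two negative eigenvalues and $p\ge3$, the minimum jumps to $2p+2$. When $p=q$, asymptotically half of the variables in the classical construction can be saved, and no more.

The lower bound rests on a local analysis. On rank-one matrices $xx^\top$, the left-hand side of (1) equals $|x^\top Rx|$, which has a kink along the quadric $x^\top Rx=0$. We magnify an arbitrary formulation at a generic point of this quadric. When $q\ge2$, this reveals $p+q$ independent auxiliary functions, together with a certificate for a quadratic form with one fewer eigenvalue of each sign. An induction then gives (2). We use the factorization of slack functions from [7], and we borrow from Scheiderer [13] the idea of expanding a semialgebraic section of a lift at a generic point.

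Section 2 collects the definitions and tools. Section 3 constructs the formulations, and Section 4 develops the lower bound. Section 5 combines them for splits on $\mathbb S^n_+$, and then treats general two-term disjunctions and products of second-order cones. Section 6 lists the cases which remain open.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $[k]:=\{1,\dots,k\}$, and $e^i$ denotes the $i$-th unit vector. The submatrix of $X$ with rows $\mathbb I$ and columns $\mathbb J$ is $X_{\mathbb I,\mathbb J}$. We identify a symmetric matrix $A$ with the quadratic form $A(x):=x^\top Ax$. It has *inertia* $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues. To *compress* a matrix to a subspace means to restrict its quadratic form to that subspace.

A *formulation* of a set $\mathbb H$ with $a$ auxiliary variables is a description

$$\mathbb H=\{x:\ \exists y\in\mathbb R^a,\ L(x,y)\succeq0\},$$

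where $L$ is an affine map into the symmetric matrices of some order. This covers every finite system of linear, second-order conic, and semidefinite constraints. We let $\operatorname{aux}(\mathbb H)$ be the least possible $a$. Intersecting $\mathbb H$ with an affine subspace does not increase this number.

The following is a version of the factorization theorem of [7] which keeps track of the number of variables.

**Lemma 2.1.** *Suppose $\mathbb H\ne\emptyset$ has a formulation with $a$ auxiliary variables. Then there is a semialgebraic map $\Lambda:\mathbb H\to\mathbb S^N_+$ such that:*

*i. the entries of $\Lambda$ lie in the span of the affine functions and $a$ further functions;*

*ii. every affine function which is nonnegative on $\mathbb H$ equals $\langle Z,\Lambda(\cdot)\rangle$ on $\mathbb H$ for some $Z\succeq0$.*

*Proof.* Let $\mathbb T:=\{(x,y):L(x,y)\succeq0\}$. Restrict $L$ to the affine hull of $\mathbb T$, compress it to the range of its value at a relative interior point of $\mathbb T$, and append a diagonal entry $1$. The new LMI still defines $\mathbb T$ and is strictly feasible. By conic duality, every affine function which is nonnegative on $\mathbb T$ equals $\langle Z,L\rangle$ on $\mathbb T$ for some $Z\succeq0$. Choose a semialgebraic map $y(\cdot)$ with $(x,y(x))\in\mathbb T$ for all $x\in\mathbb H$ (see [3]), and set $\Lambda(x):=L(x,y(x))$. $\square$

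We also need Puiseux's theorem with parameters [11]. We recall the argument in the semialgebraic case.

**Lemma 2.2.** *Let $\phi(w,\rho)$ be bounded and semialgebraic on $\mathbb V\times(0,\rho_0)$, where $\mathbb V$ is open. There is an integer $d\ge1$ such that, for all $v$ in a dense open subset of $\mathbb V$, the function $\phi(w,\sigma^d)$, $\sigma>0$, extends analytically to a neighborhood of $(v,0)$.*

*Proof.* The function $\phi$ is a root of a squarefree polynomial, of degree $k$ say, with coefficients in $\mathbb R[w,\rho]$. For $v$ outside a semialgebraic set of lower dimension, $\phi$ is continuous near $(v,0)$, and the leading coefficient and the discriminant vanish in a complex polydisc around $(v,0)$ only where $\rho=0$. Off this hyperplane the roots form an unramified covering, which the substitution $\rho=\sigma^{k!}$ makes trivial. The roots are then meromorphic, with poles only along $\sigma=0$. One of them agrees with $\phi$, and it has no pole because $\phi$ is bounded. $\square$

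### 2.2 Split Disjunctions on a Regular Cone

Let $\mathbb K$ be a regular cone with dual cone $\mathbb K_*$. Consider the disjunction $\langle d_1,x\rangle\ge\mu_0\vee\langle d_2,x\rangle\ge\mu_0$, and let $r:=d_2-d_1$. For $x\in\mathbb K$, define

$$f_r(x):=\max\{\langle r,z\rangle:\ x\pm z\in\mathbb K\},\qquad h(x):=\tfrac12\big(f_r(x)+\langle d_1+d_2,x\rangle\big).$$

The valid inequality of [16, Proposition 3.2] is $h(x)\ge\mu_0$, and we write $\mathbb H:=\{x\in\mathbb K:h(x)\ge\mu_0\}$. For $\mathbb K=\mathbb S^n_+$, we have $f_R(X)=\|\lambda(X^{1/2}RX^{1/2})\|_1$ by [16, Lemma 4.3], so this agrees with (1).

**Condition 2.1.** $\mu_0=1$ and $d_i=c/\pi_i$ for $i\in\{1,2\}$, where $\pi_1<0<\pi_2$ and $c\notin\pm\mathbb K_*$.

Under this condition the disjunction reads $\langle c,x\rangle\le\pi_1\vee\langle c,x\rangle\ge\pi_2$, and we call it a *proper split*. Then $r$ is a positive multiple of $c$, and $d_1+d_2=\theta r$ with $|\theta|<1$. Any other split has a closed convex hull equal to $\mathbb K$ or to the intersection of $\mathbb K$ with a half-space.

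**Lemma 2.3.** *The convex hull of a proper split on $\mathbb K$ is $\mathbb H$.*

*Proof.* A change of variables gives

$$h(x)=\max\{\langle d_1,x_1\rangle+\langle d_2,x_2\rangle:\ x_1+x_2=x,\ x_1,x_2\in\mathbb K\}.$$

Hence $\mathbb H$ is convex and contains both terms of the disjunction. Let $x\in\mathbb H$, let $(x_1,x_2)$ be optimal, and put $\lambda_i:=\langle d_i,x_i\rangle$. Then $\lambda_i\ge0$, since otherwise moving $x_i$ to the other term would increase the objective. If some $\lambda_i=0$, then $\langle c,x_i\rangle=0$ and $x$ satisfies the disjunction. Otherwise $x$ is a convex combination of the points $h(x)x_i/\lambda_i$, which satisfy it. $\square$

### 2.3 Majorants of a Quadratic Form

Let $R\in\mathbb S^m$ be nonsingular. A *majorant* of $R$ [14] is a matrix $A=GG^\top$, where $G$ is square and $R=G\operatorname{Diag}(\pm1)G^\top$. The following properties are immediate:

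- A majorant satisfies $A\succ0$, $A\succeq\pm R$, and $AR^{-1}A=R$.
- Linear substitutions which preserve $R$ permute its majorants.
- If $R$ has a positive eigenvalue, then $A(x)=R(x)=1$ for some $x$. If it has a negative eigenvalue, then $A(x)=-R(x)=1$ for some $x$.

**Lemma 2.4.** *For $X\succeq0$, $f_R(X)$ is the infimum of $\langle A,X\rangle$ over all majorants $A$ of $R$.*

*Proof.* If $X\pm P\succeq0$, then

$$2\langle A,X\rangle-2\langle R,P\rangle=\langle A-R,X+P\rangle+\langle A+R,X-P\rangle\ge0.$$

Thus $\langle A,X\rangle\ge f_R(X)$. For $X\succ0$, the majorant $X^{-1/2}|X^{1/2}RX^{1/2}|X^{-1/2}$ gives equality. For singular $X$, the infimum is at most $f_R(X+\epsilon I)$, which tends to $f_R(X)$ as $\epsilon\downarrow0$. $\square$

**Remark 2.1.** A congruence brings any $R\in\mathbb S^n$ of inertia $(p,q)$ to the form $R'\oplus0$, where $R'$ is any prescribed nonsingular matrix of order $m=p+q$ with this inertia. Then $f_R(X)=f_{R'}(X_{[m],[m]})$; see [16, Sections 4.1 and 4.2]. Exchanging $D_1$ and $D_2$ changes the sign of $R$, so we may assume $p\ge q$. $\diamondsuit$

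## 3 Formulations with Few Auxiliary Variables

In this section we represent the constraint $f_R(X)\ge t$ for $X\succeq0$. Let $p\ge q\ge1$, $m:=p+q$, $\bar\jmath:=m+1-j$, and $\mathbb I:=\{q+1,\dots,p\}$. By Remark 2.1, we may assume that $X$ has order $m$ and

$$R(x)=2\sum_{j\in[q]}x_jx_{\bar\jmath}+\sum_{i\in\mathbb I}x_i^2 .\tag{3}$$

Note that $R^2=I$. The next lemma is a form of the Iwasawa decomposition of the group preserving $R$.

**Lemma 3.1.** *For every majorant $A$ of (3), there are vectors $g_1,\dots,g_m$ such that*

$$A=\sum_{k\in[m]}g_kg_k^\top,\qquad R=\sum_{j\in[q]}\big(g_jg_{\bar\jmath}^\top+g_{\bar\jmath}\,g_j^\top\big)+\sum_{i\in\mathbb I}g_ig_i^\top .$$

*Here $g_k$ is supported on $[k]$, and $g_i-e^i$ is supported on $[q]$ for $i\in\mathbb I$. If $p=q$, the $q$-th entry of $g_{q+1}$ is zero.*

*Proof.* Partition $[m]$ into the block $\mathbb I$ and singletons. There is a unique block upper triangular matrix $G$ with symmetric positive definite diagonal blocks such that $A=GG^\top$. Because $A=RA^{-1}R$, the matrix $RG^{-\top}R$ has the same properties, so it equals $G$. It follows that $GRG^\top=G^\top RG=R$. It also follows that $G_{\mathbb I,\mathbb I}$ equals its inverse, and hence is the identity. Let $g_k$ be the columns of $G$. If $p=q$, then $0=R(g_{q+1})=2G_{q,q+1}G_{q+1,q+1}$, so $G_{q,q+1}=0$. $\square$

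We keep only a staircase part of the matrix $P$ in the definition $f_R(X)=\max\{\langle R,P\rangle:X\pm P\succeq0\}$, in the spirit of positive semidefinite completion [9]. The auxiliary variables are $P_{jk}=P_{kj}$ for $j\in[q]$ and $j\le k\le\bar\jmath$. There are $q(p+1)$ of them. Put $Y:=X-P$ wherever $P$ is defined, and $\tau:=t-2\sum_{j\in[q]}P_{j\bar\jmath}$. Consider the system

$$\begin{pmatrix}X_{[j],[j]}&P_{[j],[\bar\jmath]}\\ P_{[\bar\jmath],[j]}&X_{[\bar\jmath],[\bar\jmath]}\end{pmatrix}\succeq0\qquad\forall j\in[q],\tag{4a}$$

$$\begin{pmatrix}I_{p-q}\otimes Y_{[q],[q]}&\operatorname{vec}Y_{[q],\mathbb I}\\ (\operatorname{vec}Y_{[q],\mathbb I})^\top&\sum_{i\in\mathbb I}X_{ii}-\tau\end{pmatrix}\succeq0.\tag{4b}$$

When $p=q$, the constraint (4b) reads $\tau\le0$.

**Proposition 3.2.** *Let $X\succeq0$.*

*i. $f_R(X)\ge t$ if and only if (4) has a solution.*

*ii. Suppose $p=q$ and $t\ge-f_R(X)$. The equivalence remains true if we impose $\tau=0$ and, in (4a) for $j=q$, delete the $q$-th row and column of the second block. The resulting system has $q(q+1)-2$ auxiliary variables.*

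*Proof.* Suppose $f_R(X)\ge t$, and take a full matrix $P$ with $X\pm P\succeq0$ and $\langle R,P\rangle\ge t$. The matrices in (4a) are principal submatrices of $\begin{pmatrix}X&P\\P&X\end{pmatrix}\succeq0$. We have $\tau\le\sum_{i\in\mathbb I}P_{ii}$. Hence, for vectors $k_i$ supported on $[q]$, the quadratic form of (4b) at $((k_i)_{i\in\mathbb I},s)$ is at least $\sum_{i\in\mathbb I}Y(k_i+se^i)\ge0$.

Conversely, suppose (4) holds. Complete $P$ to a symmetric matrix, with $\sum_{i\in\mathbb I}P_{ii}=\tau$ if $p>q$. Then $\langle R,P\rangle\ge t$. For any majorant $A$, Lemma 3.1 gives

$$\langle A,X\rangle-\langle R,P\rangle=\sum_{j\in[q]}\big(X(g_j)+X(g_{\bar\jmath})-2g_j^\top Pg_{\bar\jmath}\big)+\sum_{i\in\mathbb I}(X-P)(g_i).$$

The first sum is nonnegative by (4a), and the second by (4b). Lemma 2.4 yields $f_R(X)\ge t$.

For (ii), if $|t|\le f_R(X)$, we can multiply an optimal $P$ by a number in $[-1,1]$ to obtain $\langle R,P\rangle=t$, that is, $\tau=0$. The converse argument does not use the deleted row and column, by the last statement of Lemma 3.1. The deletion removes $P_{qq}$, and the equation $\tau=0$ eliminates $P_{1m}$. $\square$

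**Proposition 3.3.** *Suppose $q=1$ and $X\succeq0$. Then $f_R(X)\ge t$ if and only if there is $s\in\mathbb R$ with $X+sR\succeq0$ and $\langle R,X\rangle+2s\ge t$.*

*Proof.* Every majorant has the form $A=R+2vv^\top$ with $v^\top R^{-1}v=-1$. Since $R^{-1}=R$, the constraint $X+sR\succeq0$ implies $X(v)\ge s$. Lemma 2.4 then gives $f_R(X)\ge\langle R,X\rangle+2s$.

Conversely, let $s:=\frac12(f_R(X)-\langle R,X\rangle)$. If $X\succ0$, then $-s$ is the only negative eigenvalue of $S:=X^{1/2}RX^{1/2}$. Therefore $X+sR=X^{1/2}(I+sS^{-1})X^{1/2}\succeq0$. The singular case follows by continuity. $\square$

## 4 Lower Bounds Through Certificates

### 4.1 Local and Quadratic Certificates

Let $R\in\mathbb S^m$ be nonsingular. Let $\mathbb O\subset\mathbb R^m$ be an open semialgebraic set which contains a nonzero point of the quadric $R(x)=0$. A *local certificate* for $R$ is a semialgebraic map $M:\{x\in\mathbb O:R(x)\ne0\}\to\mathbb S^N_+$ such that, for every majorant $A$, there is $Z_A\succeq0$ with

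$$\langle Z_A,M(x)\rangle=A(x)-|R(x)|.\tag{5}$$

Its *excess* is the dimension of the span of its entries modulo the quadratic forms. In Section 5 we obtain local certificates from formulations.

A *quadratic certificate* for $R$ is a pair of maps $M^+,M^-:\mathbb R^m\to\mathbb S^N_+$ whose entries are quadratic forms and such that, for every majorant $A$, a single matrix $Z_A\succeq0$ satisfies

$$\langle Z_A,M^\pm(x)\rangle=A(x)\mp R(x)\qquad\forall x\in\mathbb R^m.$$

Its *excess* is the dimension of the span of the entries of $M^+-M^-$. We let $\beta(p,q)$ be the infimum of this excess when $R$ has inertia $(p,q)$. The span contains $R$, so $\beta(p,q)\ge1$ whenever $p+q\ge1$.

If $R$ is indefinite, a quadratic certificate *induces* a local certificate, equal to $M^+$ where $R(x)>0$ and to $M^-$ where $R(x)<0$. The excess of the induced certificate is at most that of the pair.

**Remark 4.1.** Compressing a local certificate to the sum of the ranges of the matrices $Z_A$ does not increase its excess. A finite sum of these matrices is positive definite on that subspace. By (5), we may therefore assume that $M$ is bounded on bounded sets. $\diamondsuit$

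### 4.2 Leading Terms of a Positive Semidefinite Matrix Function

Let the multiplicative group of positive reals act on a set $\Omega$ by maps $\delta_s$. A function $\psi$ on $\Omega$ has *weight* $\kappa$ if $\psi\circ\delta_s=s^\kappa\psi$ for all $s>0$.

Let $\mathcal F$ be a finite-dimensional space of functions on a subset of $\Omega$. We call $\mathcal F$ *expandable* if there is an integer $d\ge1$ such that, for every $\phi\in\mathcal F$ and $\omega\in\Omega$, the value $\phi(\delta_s\omega)$ is defined for all small $s$ and is given by a convergent series

$$\phi(\delta_s\omega)=\sum_{\kappa\in\frac1d\mathbb Z_+}s^\kappa\phi_\kappa(\omega).$$

Each $\phi_\kappa$ has weight $\kappa$, and we set $\phi_\kappa=0$ for all other $\kappa$. The *order* of $\phi$ is the least $\kappa$ with $\phi_\kappa\not\equiv0$. Define

$$\mathcal F_\kappa:=\{\phi_\kappa:\ \phi\in\mathcal F\text{ has order at least }\kappa\}.$$

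These spaces are the successive quotients of the filtration of $\mathcal F$ by order. Hence

$$\dim\mathcal F\ge\sum_\kappa\dim\mathcal F_\kappa.\tag{6}$$

**Lemma 4.1.** *Let $M$ be a positive semidefinite matrix function with entries in an expandable space $\mathcal F$. There is a positive semidefinite block matrix function $\widehat M=(\widehat M_{\nu\nu'})$ on $\Omega$, indexed by finitely many numbers $\nu\ge0$, such that the entries of $\widehat M_{\nu\nu'}$ lie in $\mathcal F_{\nu+\nu'}$ and the following holds.*

*Let $\ell_0,\ell_2,\ell_4$ have weights $0,2,4$. Suppose that for every $\epsilon>0$ there is $Z_\epsilon\succeq0$ with $\langle Z_\epsilon,M\rangle=\epsilon^2\ell_0+\ell_2+\epsilon^{-2}\ell_4$. Then there is $Z\succeq0$ such that the functions $\Phi_{\nu\nu'}:=\langle Z_{\nu\nu'},\widehat M_{\nu\nu'}\rangle$ form a positive semidefinite matrix at each point of $\Omega$, and*

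$$\sum_{\nu,\nu'}s^{\nu+\nu'}\Phi_{\nu\nu'}=\ell_0+s^2\ell_2+s^4\ell_4\qquad\forall s>0.\tag{7}$$

*Furthermore, with absent blocks read as zero:*

*i. $\Phi_{00}=\ell_0$, $\Phi_{22}=\ell_4$, and $\Phi_{\nu\nu'}=0$ if $\max\{\nu,\nu'\}>2$.*

*ii. At every point where $\ell_4=0$, we have $\Phi_{11}=\ell_2$, and $\Phi_{\nu\nu'}=0$ if $\max\{\nu,\nu'\}>1$.*

*Proof.* For a vector $u$, let $\nu(u)$ be half the order of $u^\top Mu$. Since

$$0\le(u+u')^\top M(u+u')\le2u^\top Mu+2u'^\top Mu',$$

the sets $\{u:\nu(u)\ge c\}$ form a chain of subspaces. Write $M$ in a basis which contains a basis of each of them. Let $\nu_i$ be the value of $\nu$ at the $i$-th basis vector. A row with $\nu_i=\infty$ vanishes at $\delta_s\omega$ for all small $s$, so we discard such rows and columns. Group the other indices into blocks according to $\nu_i$.

Because $M_{ij}^2\le M_{ii}M_{jj}$, the entry $M_{ij}$ has order at least $\nu_i+\nu_j$. With $\Delta_s:=\operatorname{Diag}(s^{\nu_i})$, the limit

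$$\widehat M(\omega):=\lim_{s\downarrow0}\Delta_s^{-1}M(\delta_s\omega)\Delta_s^{-1}\tag{8}$$

therefore exists. It is positive semidefinite, its entries lie in the stated spaces, and $\widehat M\circ\delta_s=\Delta_s\widehat M\Delta_s$.

The common kernel of the matrices $\widehat M(\omega)$ is invariant under $\Delta_s$, so it is spanned by vectors supported on single blocks. If $u\ne0$ is supported on block $\nu$, then $\nu(u)=\nu$ by the choice of basis, and $u^\top\widehat Mu=(u^\top Mu)_{2\nu}\not\equiv0$. The common kernel is thus trivial. Consequently, $\sum_k\widehat M(\omega_k)\succ0$ for some finite collection of points $\omega_k$.

Evaluating the hypothesis at $\delta_\epsilon\omega$ gives, for small $\epsilon$,

$$\big\langle\epsilon^{-2}\Delta_\epsilon Z_\epsilon\Delta_\epsilon,\ \Delta_\epsilon^{-1}M(\delta_\epsilon\omega)\Delta_\epsilon^{-1}\big\rangle=(\ell_0+\ell_2+\ell_4)(\omega).$$

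Summing over the points $\omega_k$ shows that $\epsilon^{-2}\Delta_\epsilon Z_\epsilon\Delta_\epsilon$ stays bounded as $\epsilon\downarrow0$. Any limit point $Z$ satisfies $\langle Z,\widehat M\rangle=\ell_0+\ell_2+\ell_4$. Composing with $\delta_s$ gives (7). The matrix $\Phi$ consists of the block sums of the entrywise product of $Z$ and $\widehat M$, so it is positive semidefinite.

Finally, fix a point where $\Phi\neq0$, and let $\bar\nu$ be the largest index with $\Phi_{\bar\nu\bar\nu}\ne0$ there. The rows of $\Phi$ with larger index vanish, so the highest term on the left of (7) is $s^{2\bar\nu}\Phi_{\bar\nu\bar\nu}$. Thus $\bar\nu\le2$, and $\bar\nu\le1$ if $\ell_4=0$. Comparing coefficients in (7) proves (i) and (ii). $\square$

### 4.3 Removing One Eigenvalue of Each Sign

The next proposition is the main step of the lower bound.

**Proposition 4.2.** *Let $R\in\mathbb S^m$ be nonsingular with inertia $(p,q)$, where $p\ge2$ and $q\ge1$. Let $M$ be a local certificate for $R$. If $q=1$, suppose that $M$ is induced by a quadratic certificate. Then the excess of $M$ is at least $m+\beta(p-1,q-1)$.*

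*Proof.* By Remark 4.1, we may assume that $M$ is bounded on bounded sets; an induced certificate already has this property. Choose coordinates $x=(x_1,w,x_m)$ such that $e^1\in\mathbb O$ and

$$R(x)=2x_1x_m+Q(w),$$

where $Q$ is nonsingular with inertia $(p-1,q-1)$. We work on the hyperplane $x_1=1$ with coordinates $w$ and $\rho:=R(x)$. On this hyperplane $x_m$ equals

$$\xi:=\tfrac12\big(\rho-Q(w)\big).$$

Let $\mathcal F$ be the space of functions of $(w,\rho)$ spanned by the entries of $M$ and the quadratic forms in $x$. It is enough to show

$$\dim\mathcal F\ge\tbinom{m+1}2+m+\beta(p-1,q-1).\tag{9}$$

*Step 1: Choosing a generic origin.* The translation $(w,\rho)\mapsto(w+v,\rho)$ comes from the linear map

$$x\mapsto\big(x_1,\ w+x_1v,\ x_m-v^\top Qw-\tfrac12x_1Q(v)\big),$$

which preserves $R$. We may therefore move the origin to any nearby point $(v,0)$.

Apply Lemma 2.2 to a basis of $\mathcal F$ on both sides of $\rho=0$. For all $v$ in some nonempty open set, every member of $\mathcal F$ is given near $(v,0)$, on each side, by a power series in $w-v$ and $|\rho|^{1/d}$. With the origin at such a point, $\mathcal F$ is expandable for

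$$\Omega:=\{(w,\rho):\rho\ne0\},\qquad\delta_s(w,\rho):=(sw,s^2\rho).$$

On each side, a member of $\mathcal F_\kappa$ is a linear combination of monomials $w^b|\rho|^\gamma$ with $\gamma\ge0$ and $|b|+2\gamma=\kappa$.

The functions of order at least $\kappa$ at $(v,0)$ form the kernel of a matrix which depends analytically on $v$. We place the origin at a point near which the matrices for $\kappa=1$ and $\kappa=2$ have constant rank. We claim that

$$\partial_{w_i}\mathcal F_\kappa\subset\mathcal F_{\kappa-1}\qquad\text{for }\kappa\in\{1,2\}.\tag{10}$$

This is a weighted version of a classical property of fundamental forms at a generic point [8].

To prove it, let $\phi\in\mathcal F$ have order at least $\kappa$. By constant rank, $\phi=\phi^0$ for a smooth family $\phi^v\in\mathcal F$ such that $\phi^v$ has order at least $\kappa$ at $(v,0)$. The terms of weight below $\kappa$ in $\phi^v(v+w,\rho)$ vanish for all small $v$. Differentiate with respect to $v_i$ at $v=0$, and put $\psi:=\partial_{v_i}\phi^v|_{v=0}\in\mathcal F$. We find that $\psi+\partial_{w_i}\phi$ has order at least $\kappa$. Hence $\psi$ has order at least $\kappa-1$, and $\psi_{\kappa-1}=-\partial_{w_i}\phi_\kappa$. This proves (10).

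*Step 2: Identifying $\Phi_{02}$.* Let $B$ be a majorant of $Q$. For every $\epsilon>0$, the form $\epsilon^2x_1^2+B(w)+\epsilon^{-2}x_m^2$ is a majorant of $R$. Lemma 4.1 therefore applies with

$$\ell_0=1,\qquad\ell_2=B(w)-|\rho|,\qquad\ell_4=\xi^2.$$

Put $g:=\sum_\nu\Phi_{0\nu}$. Since $\Phi\succeq0$ and $\Phi_{00}=1$, the Cauchy–Schwarz inequality gives

$$\Phi_{02}^2\le\xi^2,\qquad g^2\le1+B(w)-|\rho|+\xi^2.\tag{11}$$

We claim that

$$\Phi_{02}=-\operatorname{sgn}(\rho)\,\xi.\tag{12}$$

First consider the side $\rho>0$. There $\Phi_{02}=c\xi+\lambda(w)\sqrt\rho+K(w)$ for a constant $c$, a linear form $\lambda$, and a quadratic form $K$. By (11), this vanishes whenever $\rho=Q(w)>0$. The open set $\{w:Q(w)>0\}$ is nonempty because $p\ge2$. Comparing the values at $w$ and $-w$ gives $\lambda=0$ and $K=0$. Thus $\Phi_{02}=c\xi$.

Choose $\bar w$ with $B(\bar w)=Q(\bar w)=1$. On this side, the second bound in (11) equals $(1-\xi)^2+B(w)-Q(w)$. For every $\rho\ge2$, it vanishes at the two points $(\pm\sqrt{\rho-2}\,\bar w,\rho)$, where $\xi=1$. For $0<\nu<2$, the function $\Phi_{0\nu}$ is the sum of a term $c_\nu\rho^{\nu/2}$ and a term which is linear in $w$. Averaging $g$ over the two points yields

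$$1+c+\sum_{0<\nu<2}c_\nu\rho^{\nu/2}=0\qquad\forall\rho\ge2.$$

Hence $c=-1$.

Now consider the side $\rho<0$, where the second bound in (11) equals $(1+\xi)^2+B(w)+Q(w)$. If $q\ge2$, then $Q$ takes negative values, and the same argument gives $\Phi_{02}=c\xi$ for a new constant $c$. Taking $B(\bar w)=-Q(\bar w)=1$ and the points where $\xi=-1$ gives $c=1$.

If $q=1$, then $M$ agrees on this side with $M^-$, which is polynomial in $(w,\rho)$ and positive semidefinite everywhere. The limit (8), taken with $M^-$, exists on the whole space and has the same two properties. So $\Phi_{02}$ agrees for $\rho<0$ with a polynomial of weight two whose square is at most $\xi^2$ everywhere. This polynomial must be a multiple $c\xi$. For $0<\nu<2$, the function $\Phi_{0\nu}$ is now a polynomial of weight $\nu$, so it vanishes at $w=0$. Evaluating (11) at $w=0$, $\xi=-1$ gives $c=1$. This proves (12).

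*Step 3: Extracting a quadratic certificate for $Q$.* The entries of $\widehat M$ have limits as $\rho\to0^+$ and as $\rho\to0^-$. Let $N^\pm(w)$ be the two limits of $\widehat M_{11}$. They are positive semidefinite, their entries are quadratic forms, and they do not depend on $B$.

Either limit of $\Phi_{\nu\nu}$ is a nonnegative polynomial which is homogeneous of degree $2\nu$. It is therefore zero unless $\nu$ is an integer. In the limit, all rows of $\Phi$ with non-integer index vanish, and the coefficient of $s^2$ in (7) gives $\Phi_{11}+2\Phi_{02}=B(w)$. By (12), the two limits of $2\Phi_{02}$ are $\pm Q(w)$. Thus

$$\langle Z_{11},N^\pm(w)\rangle=B(w)\mp Q(w).$$

As $B$ was arbitrary, $(N^+,N^-)$ is a quadratic certificate for $Q$.

*Step 4: Counting dimensions.* Consider the linear map $\psi\mapsto\psi(w,0^+)-\psi(w,0^-)$ on $\mathcal F_2$. By Step 3, its image has dimension at least $\beta(p-1,q-1)$. Its kernel contains the quadratic forms in $w$, the function $\rho$, and the function $|\rho|$, which lies in $\mathcal F$ by (5). Therefore

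$$\dim\mathcal F_2\ge\tbinom{m-1}2+2+\beta(p-1,q-1).$$

By (12), $\operatorname{sgn}(\rho)Q(w)=|\rho|+2\Phi_{02}$ belongs to $\mathcal F_2$. Since $Q$ is nonsingular and $m\ge3$, (10) shows that $\mathcal F_1$ contains all the functions $\operatorname{sgn}(\rho)w_i$, and then that $\mathcal F_0$ contains $\operatorname{sgn}(\rho)$. The quadratic forms in $x$ also contribute $1\in\mathcal F_0$, $w_i\in\mathcal F_1$, $w_i\xi\in\mathcal F_3$, and $\xi^2\in\mathcal F_4$. Hence

$$\dim\mathcal F_0\ge2,\quad\dim\mathcal F_1\ge2(m-2),\quad\dim\mathcal F_3\ge m-2,\quad\dim\mathcal F_4\ge1.$$

Adding these bounds in (6) and using $\binom{m-1}2+3m-1=\binom{m+1}2+m$ proves (9). $\square$

**Corollary 4.3.** *If $R$ is nonsingular with inertia $(p,q)$ and $p\ge q\ge2$, then every local certificate for $R$ has excess at least $\alpha(p,q)+1$.*

*Proof.* Applied to induced certificates, Proposition 4.2 gives

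$$\beta(p',q')\ge p'+q'+\beta(p'-1,q'-1)\qquad\text{for }p'\ge2,\ q'\ge1.$$

Apply the proposition once to the given certificate, and then iterate this recursion. If $p>q$, the excess is at least

$$\sum_{j=0}^{q-1}(p+q-2j)+\beta(p-q,0)\ge q(p+1)+1.$$

If $p=q$, it is at least $\sum_{j=0}^{q-2}(2q-2j)+\beta(1,1)\ge q(q+1)-1$. $\square$

## 5 The Minimum Number of Auxiliary Variables

### 5.1 Split Disjunctions on the Positive Semidefinite Cone

Write $R=R'\oplus0$ as in Remark 2.1, and identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$. For a majorant $A$ of $R'$, define

$$\ell_A(X):=\langle A\oplus0,X\rangle+\langle D_1+D_2,X\rangle-2\mu_0.$$

By Lemma 2.4, $\ell_A$ is nonnegative on $\mathbb H$. Moreover,

$$\ell_A(X)=\langle A\oplus0,X\rangle-f_R(X)\qquad\text{whenever }h(X)=\mu_0.\tag{13}$$

When $\mu_0\ne0$, we put $\eta(x):=h(xx^\top)/\mu_0$. This function is a linear combination of $|R(x)|$ and a quadratic form.

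**Theorem 5.1.** *Consider a proper split on $\mathbb S^n_+$ for which $R$ has inertia $(p,q)$ with $p\ge q\ge1$. Its convex hull $\mathbb H$ satisfies $\operatorname{aux}(\mathbb H)=\alpha(p,q)$.*

*Proof.* By Lemma 2.3, the convex hull is described by $X\succeq0$ and $f_R(X)\ge t$, where $t:=2-\theta\langle R,X\rangle$. Every $X\succeq0$ satisfies $t\ge-|\langle R,X\rangle|\ge-f_R(X)$. The upper bound now follows from Proposition 3.2(i) if $p>q\ge2$, from Proposition 3.2(ii) if $p=q$, and from Proposition 3.3 if $p>q=1$.

For the lower bound, first suppose $q\ge2$. Take a formulation with $a$ auxiliary variables and the map $\Lambda$ of Lemma 2.1. The function $\eta(x)=\frac12(|R(x)|+\theta R(x))$ is positive whenever $R(x)\ne0$. For such $x\in\mathbb R^m$, we have $h(xx^\top/\eta(x))=\mu_0$, and we define

$$M(x):=\eta(x)\,\Lambda\big(xx^\top/\eta(x)\big).\tag{14}$$

By Lemma 2.1(ii) and (13), $M$ is a local certificate for $R'$. Its entries lie in the span of the quadratic forms, $\eta$, and $a$ further functions. Its excess is therefore at most $a+1$, and Corollary 4.3 gives $a\ge\alpha(p,q)$.

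If $p=q=1$, there is nothing to prove. If $p>q=1$, use the coordinates (3) and intersect $\mathbb H$ with the plane of matrices $u\,e^1e^{1\top}+v\,e^2e^{2\top}+e^me^{m\top}$. The result is

$$\Big\{(u,v)\in\mathbb R^2_+:\ \sqrt u+\tfrac{1+\theta}2\,v\ge1\Big\}.$$

Its extreme point $(0,\frac2{1+\theta})$ is not exposed. All faces of a spectrahedron are exposed [12], so $\operatorname{aux}(\mathbb H)\ge1$. $\square$

**Remark 5.1.** Apart from $X\succeq0$, the system (4) has $q$ LMIs of order $p+q+1$ and one of order $q(p-q)+1$. The minimum in Theorem 5.1 is thus attained at polynomial size, and larger LMIs cannot save even one variable. $\diamondsuit$

### 5.2 General Two-Term Disjunctions on the Positive Semidefinite Cone

Because Corollary 4.3 is local, it also applies to disjunctions which are not splits. The next theorem concerns the set (1). Conditions under which this set is the closed convex hull of the disjunction are given in [16, Lemma 2.2].

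**Theorem 5.2.** *Let $\mathbb H$ be defined by (1), where $R$ has inertia $(p,q)$ with $p\ge q\ge1$. Then $\operatorname{aux}(\mathbb H)\le q(p+1)$, and $\operatorname{aux}(\mathbb H)\le1$ if $q=1$. Suppose in addition that $\mu_0\ne0$.*

*i. If $q\ge2$ and some rank-one matrix $X\succeq0$ satisfies $\langle D_1,X\rangle=\langle D_2,X\rangle=\mu_0$, then $\operatorname{aux}(\mathbb H)\ge\alpha(p,q)$. If also $p>q$, then $\operatorname{aux}(\mathbb H)=q(p+1)$.*

*ii. If $q\ge3$ and $\emptyset\ne\mathbb H\ne\mathbb S^n_+$, then $\operatorname{aux}(\mathbb H)\ge(q-1)(p+1)-1$.*

*Proof.* The upper bounds follow from Propositions 3.2(i) and 3.3. For the lower bounds, take a formulation with $a$ auxiliary variables and the associated map $\Lambda$.

First we prove (i). Write $X=x_0x_0^\top$. Then $R(x_0)=0$ and $\eta(x_0)>0$. If $x_0\in\ker R$, we add to it a small vector outside $\ker R$ on which $R$ vanishes; this preserves both properties. We can then choose the coordinates of Remark 2.1 so that $x_0\in\mathbb R^m$. Near $x_0$, formula (14) defines a local certificate of excess at most $a+1$, and Corollary 4.3 applies.

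Now we prove (ii). The hypothesis and the continuity of $h$ give a matrix $X\succ0$ with $h(X)/\mu_0>0$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $X^{1/2}RX^{1/2}$, and put $y_i:=X^{1/2}u_i$. Then $h(X)=\sum_ih(y_iy_i^\top)$, so $\eta(y_i)>0$ for some $i$. After perturbing and scaling this vector, we obtain $y$ with $R(y)\ne0$ and $\eta(y)=1$.

Choose coordinates in which $y=e^m$ and $R=R''\oplus(R(y))\oplus0$. For small $x\in\mathbb R^{m-1}$, the matrix

$$X_x:=xx^\top+(1-\eta(x))\,yy^\top$$

is positive semidefinite and satisfies $h(X_x)=\mu_0$. Apply (13) to the majorants $A''\oplus(|R(y)|)$, where $A''$ is a majorant of $R''$. This shows that $x\mapsto\Lambda(X_x)$ is a local certificate for $R''$. Its entries lie in the span of the quadratic forms, $1$, $\eta$, and $a$ further functions, so its excess is at most $a+2$.

Up to a change of sign, $R''$ has inertia $(p,q-1)$, or it has inertia $(p-1,q)$ with $p>q$. In both cases the value of $\alpha$ is at least $(q-1)(p+1)$. Corollary 4.3 gives $a+2\ge(q-1)(p+1)+1$. $\square$

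### 5.3 Split Disjunctions on Products of Second-Order Cones

Lemma 4.1 also shows that, for splits, the formulations in [16] for products of second-order cones have the fewest possible variables. Since the two-dimensional second-order cone is a product of two rays, we only list second-order cones of dimension at least three as factors.

**Theorem 5.3.** *Let $\mathbb K=\prod_j\mathbb K^j$, where each factor is a nonnegative ray or a second-order cone of dimension at least three. Consider a proper split on $\mathbb K$ with normal $c=(c^j)$, and suppose $c^j\notin\pm\mathbb K^j$ for exactly $k\ge1$ factors. Its convex hull $\mathbb H$ satisfies $\operatorname{aux}(\mathbb H)=k-1$ if $c^j=0$ for all other factors, and $\operatorname{aux}(\mathbb H)=k$ otherwise.*

*Proof.* A formulation with $k$ auxiliary variables is given in [16, Corollary 3.4]. In the first case, their sum can be fixed at $1$ by [16, Proposition 3.6 and Corollary 3.8], which eliminates one of them.

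For the lower bound, we pass to a slice. The function $h$ is a sum over the factors. Restrict each of the $k$ distinguished factors to a three-dimensional subspace containing its axis and $c^j$. This does not change $h$ on the subspace, because the orthogonal projection onto it maps the cone into itself. Identify the restricted cone with $\mathbb S^2_+$ in the coordinates (3), and keep only the diagonal matrices. In the second case, also keep a ray through the interior of one further factor with $c^j\ne0$. Set all remaining factors to zero. We obtain the slice

$$\Big\{(x,y,z)\ge0:\ \sum_{j\in[k]}\sqrt{x_jy_j}+z\ge1\Big\},$$

where the variable $z$ is absent in the first case.

Introduce a homogenizing coordinate $t$. For $j\in[k]$, let $\Omega_j$ consist of the points with $x_j,y_j>0$, $t=\sqrt{x_jy_j}$, and all other coordinates zero. Let $\Omega_0:=\{x=y=0,\ z\ge t>0\}$ in the second case and $\Omega_0:=\emptyset$ in the first. Given a formulation of the slice with $a$ auxiliary variables, define $M:=t\,\Lambda\big((x,y,z)/t\big)$ on $\Omega:=\bigcup_{j=0}^k\Omega_j$. This matrix function is semialgebraic, positive semidefinite, and positively homogeneous of degree one. Each function

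$$\sum_{j\in[k]}\big(\gamma_jx_j+\gamma_j^{-1}y_j\big)+2z-2t,\qquad\gamma_1,\dots,\gamma_k>0,\tag{15}$$

has the form $\langle Z,M\rangle$ with $Z\succeq0$.

Let $\mathcal F$ be the span of the coordinate functions and the entries of $M$. Its dimension is at most $2k+1+a$ in the first case and $2k+2+a$ in the second. It suffices to prove that every $M$ with the properties just listed gives $\dim\mathcal F\ge3k$ in the first case and $\dim\mathcal F\ge3k+2$ in the second. We use induction on $k$. The claim is clear for $k=0$.

Let $k\ge1$. Let $\delta_s$ fix $x_k$, multiply $y_k$ by $s^4$, and multiply all other coordinates by $s^2$. Compress $M$ as in Remark 4.1. Then $\mathcal F$ is expandable, by homogeneity and Puiseux's theorem in the single variable $y_k/x_k$. Apply Lemma 4.1 with $\ell_0=x_k$, $\ell_4=y_k$, and $\ell_2$ equal to (15) without its $k$-th summand.

Put $\Omega':=\Omega\setminus\Omega_k$. On this set $\ell_4=0$, so $\Phi_{11}=\ell_2$ by Lemma 4.1(ii). Also, $\phi_2=\phi$ on $\Omega'$ for every $\phi\in\mathcal F$. Hence the restriction of $\widehat M_{11}$ to $\Omega'$ satisfies the hypotheses for $k-1$. The restriction of $\mathcal F_2$ to $\Omega'$ therefore has at least the dimension given by the induction hypothesis.

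On $\Omega_k$, we have $\ell_2=-2t<0\le\Phi_{11}$. By (7), some function $\Phi_{\nu,2-\nu}$ with $\nu\ne1$ is nonzero. It belongs to $\mathcal F_2$ and vanishes on $\Omega'$ by Lemma 4.1(ii). Together with $x_k\in\mathcal F_0$ and $y_k\in\mathcal F_4$, it adds three dimensions in (6). This completes the induction. $\square$

## 6 Conclusion

We have determined the least number of auxiliary variables in a semidefinite formulation of the convex hull of a proper split, both on the positive semidefinite cone and on products of second-order cones. On $\mathbb S^n_+$, this number depends only on the inertia of the split, and it is of order $pq$ as soon as there are two eigenvalues of each sign. For such splits, a conic inequality with fewer than $\alpha(p,q)$ auxiliary variables can only give a relaxation, whatever the size of its matrices.

For general two-term disjunctions our results are less complete. Theorem 5.2 is exact under the hypotheses of part (i) when $p>q$. It leaves a gap of two when $p=q$, and a gap of $p+2$ under the weaker hypotheses of part (ii). It gives no lower bound when $\mu_0=0$. We have also not treated affine cross-sections of $\mathbb S^n_+$, where the equations may make further variables unnecessary.
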